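# The Limits of Synthetic Design: When Beating Randomization Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Doudchenko et al. (2021) choose $K$ of $N$ units for treatment, together with nonnegative weights, by minimizing a penalized pre-treatment error. We ask how much a polynomial-time method can be guaranteed to gain over complete randomization under their two global objectives. We consider centered panels in which every unit's variance is a fixed multiple $\rho$ of the penalty and some assignment balances every period exactly. That assignment beats randomization by a factor of up to about $1+\rho$.

For the one-way problem, at every fixed treated share $\delta=K/N$, it is NP-hard to guarantee any constant proportional gain. For the two-way problem, any given gain is NP-hard to guarantee once $\delta$ is small enough. With $K$ as part of the input, both problems therefore have approximation threshold exactly $1+\rho$. When the penalty equals the variance, as in the original paper, we locate the best guaranteed two-way gain for $\delta\le 1/100$ between $\delta-e^{-1/(50\delta)}$ and $\delta$, assuming NP $\neq$ RP. All results are worst-case and concern large $N$.

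## 1 Introduction

An experimenter who has watched her units for a long time ought to be able to do better than flipping coins. Past outcomes reveal which units move together, and she can use this to make the treated and control groups track each other. Synthetic-control methods (Abadie et al., 2010) add a second tool, since the units can also be reweighted.

Doudchenko et al. (2021) combine the two tools in mixed-integer programs. Their *one-way global* problem selects the treated units and the control weights. Their *two-way global* problem selects the treated weights as well. In simulations with ten units, both clearly outperform a randomized trial. The authors also show, by a one-period reduction from a partition problem, that exact optimization is NP-hard. This leaves open whether an efficient algorithm could keep most of the gain in large experiments.

We show that in the worst case it cannot, even when all units have the same variance and some assignment makes the two group means coincide in every pre-treatment period. For the one-way problem, complete randomization with the difference in means is an asymptotically optimal approximation algorithm at every fixed treated share. In the language that grew out of Håstad (2001), the problem is approximation resistant.

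The two-way problem behaves differently. When an exactly balanced assignment exists, we give an algorithm that beats the worst-case guarantee of randomization at every fixed share. The attainable gain vanishes with the share, however. When the penalty equals the common variance and the share is small, we determine that gain up to an exponentially small error. Randomization costs about $2\lambda/K+2\lambda/(N-K)$, where $\lambda$ is the penalty. An efficient algorithm can remove essentially all of the second term, and removing more is NP-hard.

The closest follow-up work is by Lu et al. (2022). They drop the constraint on $K$, rewrite the two-way problem as the maximization of a positive semidefinite form over sign vectors, and analyze a power method under a factor model. Such forms can be maximized within a factor $\pi/2$ (Nesterov, 1998), and doing better is NP-hard (Briët et al., 2017). We show that with the constraint on $K$ no universal constant is possible. Abadie and Zhao (2021) study related designs for a different estimand. For covariate balance without reweighting, Charikar et al. (2011), Zhang (2022), and Rao and Zhang (2025) prove that perfect balance is hard to distinguish from substantial imbalance. They use other criteria and obtain gaps up to unspecified constants. Our bounds allow reweighting and reach the randomization benchmark itself. Finally, Kallus (2018) shows that complete randomization is minimax when nothing is known about the outcomes. Here their second moments are known, and the only obstacle is computation.

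Section 2 fixes notation and benchmarks. Section 3 states the lower bounds, and Section 4 states the algorithmic guarantees. Section 5 discusses their scope, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Setting

The input is a rational $N\times T$ matrix $Y$ of pre-treatment outcomes, a penalty $\lambda>0$, and an integer $0<K<N$. A *two-way design* consists of an assignment $D\in\{0,1\}^N$ with $\sum_iD_i=K$ and weights $w_i\ge0$ that sum to one in each arm. Its objective is

$$
J=\frac1T\sum_{t=1}^T\Big(\sum_{i:D_i=1}w_iY_{it}-\sum_{i:D_i=0}w_iY_{it}\Big)^2+\lambda\sum_{i=1}^Nw_i^2 .
$$

A *one-way design* also has $w_i=1/K$ for every treated unit.

Let $M=YY^\top/T$. Suppose that next period's untreated outcomes are a signal with second-moment matrix $M$, plus independent mean-zero noise of variance $\lambda$ in each unit. Then $J$ is exactly the mean squared error for the weighted average effect on the treated.

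We call a panel *$\rho$-bounded* if $M_{ii}\le\rho\lambda$ for all $i$. We call it *$\rho$-standardized* if every row of $Y$ has mean zero and $M_{ii}=\rho\lambda$ for all $i$. Doudchenko et al. set $\lambda$ to the average sample variance of the units. On a standardized panel their rule is the case $\rho=1$.

Throughout, write

$$
\delta=\frac KN,\qquad \kappa=\delta(1-\delta),\qquad J_0=\lambda\Big(\frac1K+\frac1{N-K}\Big),\qquad J_R=(1+\rho)J_0 .
$$

Every design has $J\ge J_0$. An assignment is *perfect* if the unweighted treated and control means agree in all $T$ periods. With equal weights, a perfect assignment attains $J_0$.

On a $\rho$-bounded panel, complete randomization with equal weights satisfies

$$
\mathbb E J\le\Big(1+\frac{\rho N}{N-1}\Big)J_0=(1+o(1))J_R. \tag{1}
$$

We ask how far below $J_R$ an efficient algorithm can get when it is promised that a perfect assignment exists. The parameters $\rho>0$ and $\delta\in(0,1)$ are fixed rationals, and $o(1)$ refers to $N\to\infty$.

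## 3 Hardness

The first result covers the one-way problem and every relaxation of it that caps the treated weights at a constant multiple of $1/K$.

**Theorem 1.** *Fix $\rho$, $\delta$, $B\ge1$ and $\varepsilon>0$. It is NP-hard to distinguish $\rho$-standardized panels that have a perfect assignment from those on which every two-way design with all treated weights at most $B/K$ has*
$$J\ge(1-\varepsilon)J_R .$$
*The case $B=1$ is the one-way problem.*

For small treated shares the cap is unnecessary.

**Theorem 2.** *For every $\rho$ and $\varepsilon>0$ there is $\delta_0>0$ such that the following holds for each fixed $\delta\le\delta_0$. It is NP-hard to distinguish $\rho$-standardized panels that have a perfect assignment from those on which every two-way design has*
$$J\ge(1-\varepsilon)J_R .$$

Together with (1), these theorems settle the approximability of both problems on $\rho$-bounded panels when $K$ is part of the input. The ratio $1+\rho+o(1)$ is attainable, and every constant ratio below $1+\rho$ is NP-hard. Since $\rho$ is arbitrary, neither problem has a constant-factor approximation on general panels unless P = NP.

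Under the original penalty rule there is an explicit bound at every share.

**Theorem 3.** *Fix $\delta$ and $\varepsilon>0$. It is NP-hard to distinguish $1$-standardized panels that have a perfect assignment from those on which every two-way design has*
$$J\ge(1-\varepsilon)\,\frac{2\lambda}{\min\{K,\;N-K,\;0.361N\}} .$$

The hard panels consist of many large groups. Almost all of a unit's variance comes from shocks that sum to zero within its group, as when customers move between the stores of one city. A design avoids these shocks by treating whole groups. The remaining variance comes from group-level factors. They are negligible for a single unit, but they force the vector of group-average weights to lie very near a prescribed subspace. We encode a label cover instance in that subspace, following Guruswami et al. (2012) and Briët et al. (2017).

When the instance has no good labeling, we must also rule out partial gains from splitting groups and reweighting. Each theorem does this differently.

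- In Theorem 1, the cap forces the group averages to be nearly zero. This step resembles the hardness of quadratic maximization over polytopes (Bellare and Rogaway, 1995; Brieden, 2002).
- In Theorem 2, we encode the labels twice, at very different densities. Nonnegative weights have a fixed total mass, and the second encoding makes that budget act like a cap.
- In Theorem 3, the group averages behave like Gaussian variables. At $\rho=1$, what their positive part saves is paid back by their negative part.

## 4 Design

Free treated weights allow a gain at every fixed share. In particular, the restriction to small $\delta$ in Theorem 2 cannot be removed.

**Theorem 4.** *Fix $\rho$ and $\delta$, and let $\gamma=\rho/(1+\rho)$. There is a randomized polynomial-time algorithm that, given a $\rho$-bounded panel with a perfect assignment, returns with probability at least $1-2^{-N}$ a two-way design with the following guarantees.*

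*(a) For all $\rho$ and $\delta$,*
$$J\le(1+o(1))\,\frac{J_R}{1+\gamma^2\kappa/4}.$$

*(b) If $\rho=1$ and $\delta\le1/100$, then also*
$$J\le(1+o(1))\,\frac{2\lambda}{K}\cdot\frac1{1-e^{-1/(50\delta)}} .$$

The algorithm uses a semidefinite program to sample a contrast between units that vanishes in every pre-treatment period. It clips a shifted copy of the contrast to $[0,1]$ and rounds the result to an assignment with exactly $K$ treated units. The part removed by clipping is then restored through the weights. A one-way design cannot take this last step on the treated side.

Clipped Gaussian rounding goes back to Feige and Langberg (2006) and Charikar and Wirth (2004), and Khot and O'Donnell (2009) study its limits. Bhat et al. (2020) apply semidefinite rounding to experiments. Our rounding to exactly $K$ units is a version of pivotal sampling and pipage rounding (Deville and Tillé, 1998; Ageev and Sviridenko, 2004).

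Table 1 collects the bounds. It uses the identity $2\lambda/K=(1-\delta)J_R$, which holds at $\rho=1$.

**Table 1.** Guaranteed proportional gain $1-J/J_R$ when a perfect assignment exists, as $N\to\infty$.

| Problem | Parameters | Attainable | NP-hard to exceed by a constant |
|---|---|---|---|
| One-way | any $\rho$, $\delta$ | $0$ | $0$ |
| Two-way | any $\rho$, $\delta$ | $\gamma^2\kappa/5$ | a bound tending to $0$ with $\delta$ |
| Two-way | $\rho=1$ | $\kappa/17$ | $\min\{\delta,1-\delta\}$ |
| Two-way | $\rho=1$, $\delta\le1/100$ | $\delta-e^{-1/(50\delta)}$ | $\delta$ |

## 5 Practice

**Which methods are covered.** The lower bounds apply to every polynomial-time procedure that outputs a feasible design. Examples include spectral methods, convex relaxations, and rerandomization with polynomially many draws. For randomized procedures the assumption is NP $\ne$ RP. The hard panels are artificial, so the theorems do not conflict with good performance on real data. They show that stronger guarantees need assumptions beyond equal variances and the existence of a perfect assignment.

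**Short panels.** One such assumption is that $T$ is small. On any $\rho$-bounded panel, the idea behind the cube method (Deville and Tillé, 2004) gives in polynomial time an equal-weight design with

$$
J\le J_0\Big(1+\frac{\rho\,(T+3+2\ln N)}{4\kappa N}\Big). \tag{2}
$$

At fixed $\rho$ and $\delta$, hard panels must therefore have $T$ at least proportional to $N$.

**Capping the weights.** Researchers who care about heterogeneous effects may want the treated weights to stay within a constant factor of $1/K$. By Theorems 1 and 4, any such cap gives up the entire worst-case advantage of the two-way formulation.

## 6 Conclusion

On $\rho$-bounded panels, both global synthetic design problems have approximation threshold $1+\rho$, and a randomized trial attains it. Free treated weights permit a further gain at each fixed share. At $\rho=1$ and small shares, the gain that can be guaranteed is essentially the share itself.

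We have not determined the exact two-way threshold at moderate shares, or the rate at which the gain vanishes when $\rho>1$. Our results also do not cover the per-unit objective of Doudchenko et al.

## A Supplementary materials

### A.1 Notation and benchmarks

Dividing $J$ and $M$ by $\lambda$, we take $\lambda=1$. For vectors indexed by units or groups, $\operatorname{av}$ denotes the average of the coordinates. We put $\langle x,y\rangle=\operatorname{av}(xy)$, $\|x\|^2=\operatorname{av}(x^2)$ and $\operatorname{Var}x=\|x-\operatorname{av}x\|^2$. Scalars stand for constant vectors, and functions act coordinatewise. The norms $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual unnormalized ones. The letter $g$ denotes a standard normal variable.

Represent a design by the signed weights $W_i=N(2D_i-1)w_i$. Then

$$
NJ=\|W\|^2+\frac1NW^\top MW,\qquad \operatorname{av}W=0,\qquad \langle W,D\rangle=1,\qquad \operatorname{av}|W|=2 .
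$$

Since $\|D-\delta\|^2=\kappa$, Cauchy–Schwarz gives $\|W\|^2\ge1/\kappa=NJ_0$. Equal weights correspond to $W=(D-\delta)/\kappa$, and $D$ is perfect exactly when $M(D-\delta)=0$.

Under complete randomization, $D$ has covariance $\frac{\kappa N}{N-1}(I-\mathbf 1\mathbf 1^\top/N)$. Together with $M\succeq0$ and $\operatorname{tr}M\le\rho N$, this gives (1). The method of conditional expectations attains the same bound deterministically.

### A.2 Label cover

A smooth label cover instance consists of a regular connected graph and, for each edge $e$ and endpoint $v$, a map $\pi_{ev}:[L]\to[L']$. A labeling $\ell$ satisfies $e=\{u,v\}$ if $\pi_{eu}(\ell(u))=\pi_{ev}(\ell(v))$. We use the following theorem of Guruswami et al. (2012), as stated in Briët et al. (2017, Theorem 2.1 of the arXiv version).

*For all $\zeta,\sigma>0$ there are integers $L,L'$, and an integer $d$ depending only on $\zeta$, for which it is NP-hard to distinguish instances where some labeling satisfies every edge (YES) from instances where every labeling satisfies less than a $\zeta$ fraction of the edges (NO). This holds for instances with three further properties:*

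1. *For each vertex $v$ and labels $a\ne a'$, at most a $\sigma$ fraction of the edges at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.*
2. *Every fiber $\pi_{ev}^{-1}(j)$ has at most $d$ elements.*
3. *Any $\alpha$ fraction of the vertices spans at least an $\alpha^2/2$ fraction of the edges.*

Let $H$ be the linear space of families $c=(c_v)$, with $c_v\in\mathbb R^L$, such that

$$
\sum_{a\in\pi_{eu}^{-1}(j)}c_u(a)=\sum_{a\in\pi_{ev}^{-1}(j)}c_v(a)\qquad\text{for all edges }e=\{u,v\}\text{ and all }j\in[L'].
$$

By connectivity, $s(c)=\sum_ac_v(a)$ does not depend on $v$. In the YES case, $H$ contains a family of standard basis vectors, which we call a *solution*.

Given $\eta\in(0,1)$ and $c\in H$, call $v$ *marked* if $|c_v|_2\le1/\eta$ and $|c_v|_\infty\ge\eta$. The next lemma is the decoding argument of the two papers just cited, in the form we need.

**Lemma 1.** *For every $\eta$, one can choose $\zeta$ and $\sigma$ so that, in the NO case, every $c\in H$ marks at most an $\eta$ fraction of the vertices.*

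*Proof.* Take $\zeta=\eta^{10}/64$ and then $\sigma=\eta^{10}/(1024d^4)$. Suppose that more than an $\eta$ fraction of the vertices is marked. For marked $v$, let

$$A_v=\{a:|c_v(a)|\ge\eta/2\},\qquad A'_v=\{a:|c_v(a)|\ge\eta/(4d)\}.$$

Then $1\le|A_v|\le4/\eta^4$ and $|A_v'|\le16d^2/\eta^4$.

At least an $\eta^2/2$ fraction of the edges has both ends marked. At most a fraction $\sigma(16d^2/\eta^4)^2=\eta^2/4$ has a marked end $v$ at which $\pi_{ev}$ is not injective on $A'_v$. So at least an $\eta^2/4$ fraction has both ends marked and both maps injective on these sets.

Fix such an edge $\{u,v\}$ and a label $a$ with $|c_v(a)|\ge\eta$. The other labels in its fiber lie outside $A_v'$, so the fiber sum has absolute value at least $3\eta/4$. The matching fiber at $u$ has the same sum and at most one label in $A'_u$. Its labels outside $A'_u$ contribute at most $\eta/4$, so it contains a label in $A_u$.

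Now give each marked $v$ an independent uniform label from $A_v$. Each of these edges is satisfied with probability at least $\eta^8/16$. Some labeling therefore satisfies at least a $\zeta$ fraction of all edges, a contradiction. ∎

In each reduction below, $\eta$ is a constant chosen before $L$. Instances of bounded size can be solved directly, so we may assume that the graph is as large as needed.

### A.3 From a subspace to a panel

Divide $N=n^4$ units into $n$ groups of size $m=n^3$. Identify $\mathbb R^n$ with the vectors in $\mathbb R^N$ that are constant on groups. This identification preserves averages and $\|\cdot\|$.

**Lemma 2.** *Let $S\subset\mathbb R^n$ be a rational subspace of mean-zero vectors, where $\delta n$ is an integer and $n\ge\max\{2,\rho,1/\rho\}$. In polynomial time one can construct a $\rho$-standardized panel with the following properties.*

*(i) If $x-\delta\in S$ for some $x\in\{0,1\}^n$, then there is a perfect assignment.*

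*(ii) Suppose that a design has $NJ\le C$. Let $h$ be the vector of group means of $W$, and let $f$ be the orthogonal projection of $W$ onto $S$. Then*

$$
|h-f|_\infty\le\sqrt{C/n},\qquad NJ\ge(1+\rho)\|W\|^2-\rho\|f\|^2-C/n. \tag{3}
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $S^\perp$ in $\mathbb R^n$, and let $E$ be the $m\times m$ all-ones matrix. Put

$$
M=\bigoplus_{j=1}^n r_j\Big(I_m-\frac Em\Big)+\frac1n\,\Pi\otimes E,\qquad r_j=\frac{\rho-\Pi_{jj}/n}{1-1/m}\ge\rho-\frac1n .
$$

This matrix is rational and positive semidefinite, and its diagonal entries equal $\rho$. It annihilates $S$, which gives (i).

For (ii), note that $\Pi h=h-f$. Hence

$$
NJ\ge\|W\|^2+(\rho-1/n)\|W-h\|^2+n^2\|h-f\|^2 .
$$

It follows that $|h-f|_\infty^2\le n\|h-f\|^2\le C/n$. Moreover,

$$\|W-h\|^2=\|W\|^2-\|f\|^2-\|h-f\|^2\le C .$$

Substituting and using $n^2\ge\rho$ gives the second inequality in (3).

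It remains to realize $M$ by a rational panel. Symmetric Gaussian elimination writes $M=\sum_kd_ky_ky_k^\top$ with rational vectors $y_k$ and positive rationals $d_k$. A positive rational $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, because each power of two in the binary expansion of $ab$ is a square or twice a square. So $M=\sum_{k=1}^{R^2}z_kz_k^\top$ with rational $z_k$ and a polynomially bounded integer $R$, after padding with zero vectors. Let $Y$ have the $T=2R^2$ columns $\pm Rz_k$. Its rows have mean zero and $YY^\top/T=M$. ∎

### A.4 Proof of Theorem 1

Write $\delta=k/q$. Take one group for each pair $(v,z)$, where $v$ is a vertex and $z\in[q]^L$. Apply Lemma 2 to

$$
S=\{f_c:c\in H\},\qquad f_c(v,z)=\sum_{a=1}^Lc_v(a)\big(\mathbf 1[z_a\le k]-\delta\big). \tag{4}
$$

For fixed $v$ and uniform $z$, the summands are independent and centered, with total variance $\kappa|c_v|_2^2$. In the YES case, a solution makes $f_c+\delta$ binary, so a perfect assignment exists.

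In the NO case, consider a design that respects the cap. We may assume $NJ\le(1+\rho)/\kappa$, since otherwise there is nothing to prove. Let $f=f_c$ be as in Lemma 2. Every $W_i$ is at most $B/\delta$, so $f\le B/\delta+1$ for large $n$.

Given $v$, choose $z$ so that $z_a\le k$ exactly when $c_v(a)>0$. Then $f(v,z)\ge\kappa|c_v|_1$. Consequently

$$|c_v|_1\le A:=(B/\delta+1)/\kappa\qquad\text{for every }v .$$

Take $\eta\le1/A$. An unmarked vertex then has $|c_v|_\infty<\eta$, and hence $|c_v|_2^2\le\eta A$. A marked vertex has $|c_v|_2^2\le A^2$. By Lemma 1, $\|f\|^2\le\eta(A+A^2)$. Now (3) gives

$$
NJ\ge\frac{1+\rho}\kappa-\rho\eta(A+A^2)-o(1).
$$

The constant $A$ does not depend on $\eta$, so a small enough $\eta$ proves the theorem. ∎

### A.5 Proof of Theorem 2

**Construction.** Assume $\varepsilon<1$, and put $A=6(1+\rho)$. Choose an integer $q\ge2$, a rational $\theta\in(0,1/2]$, and then $\eta$, so that

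$$
\frac9q+\sqrt{4A\theta}+\beta\sqrt q\le\frac\varepsilon4,\qquad\text{where }\ \beta=4A\eta+\sqrt{9\eta/\theta}+\sqrt{4A\eta}. \tag{5}
$$

Lemma 1 now fixes $L$. Let $\delta\le\delta_0:=1/(2(q+L))$. We use three types of groups and define a vector $\xi_c$ on them for each $c\in H$.

| Type | Index | Share of all groups | Value of $\xi_c$ |
|---|---|---|---|
| I | $(v,z)$, $z\in[q]^L$ | $(1-\theta)q\delta$ | $\sum_ac_v(a)\mathbf 1[z_a=1]$ |
| II | $(v,a)$, $a\in[L]$ | $\theta L\delta$ | $c_v(a)$ |
| III | none | the rest, at least $1/2$ | $0$ |

Within types I and II, each index is repeated equally often. A constant number of repetitions achieves these rational shares and makes $\delta n$ an integer.

We have $\operatorname{av}\xi_c=\delta s(c)$. Apply Lemma 2 to $S=\{\xi_c-\delta s(c):c\in H\}$. For a solution, $\xi_c$ is binary and $s(c)=1$. So YES instances have a perfect assignment.

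**Bounds on the coefficients.** In the NO case, consider a design with $NJ\le(1+\rho)/\kappa\le2(1+\rho)/\delta$. Write its projection as $f=\xi/\delta-s$, where $\xi=\xi_c$ and $s=s(c)$.

Since $\operatorname{av}|W|=2$, (3) gives $\operatorname{av}|f|\le3$ for large $n$. Also $\|f\|^2\le\|W\|^2\le2(1+\rho)/\delta$. On at least half of the groups $f=-s$, so $|s|\le6$ and $s^2\le2\|f\|^2$. Therefore

$$
\operatorname{av}|\xi|\le9\delta,\qquad\|\xi\|^2=\delta^2(\|f\|^2+s^2)\le A\delta .
$$

Type II contributes $\theta\delta\operatorname{av}_v|c_v|_1$ to the first quantity. Type I contributes at least $(1-\theta)(1-1/q)\delta\operatorname{av}_v|c_v|_2^2$ to the second. Hence

$$
\operatorname{av}_v|c_v|_1\le9/\theta,\qquad\operatorname{av}_v|c_v|_2^2\le4A .
$$

We deduce that $\operatorname{av}_v|c_v|_2\le\beta$ by covering the vertices with three classes.

- Vertices with $|c_v|_2>1/\eta$ have $|c_v|_2\le\eta|c_v|_2^2$ and contribute at most $4A\eta$.
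- Vertices with $|c_v|_\infty<\eta$ have $|c_v|_2\le\sqrt{\eta|c_v|_1}$ and contribute at most $\sqrt{9\eta/\theta}$.
- Marked vertices contribute at most $\sqrt{4A\eta}$, by Lemma 1 and Cauchy–Schwarz.

**The projection carries little treated weight.** Let $p\in[0,1]^n$ hold the group means of $D$. Then $\operatorname{av}p=\delta$ and $\|p\|^2\le\delta$.

On type I, $\xi$ equals $s/q$ plus a term whose mean absolute value over that type is at most $\beta/\sqrt q$. So type I contributes at most $6\delta/q+\delta\beta\sqrt q$ to $\langle\xi,p\rangle$. By Cauchy–Schwarz, type II contributes at most $\sqrt\delta\sqrt{4A\theta\delta}$. Finally $|s|\delta\le3/q$. By (5),

$$
\langle f,D\rangle=\langle\xi,p\rangle/\delta-s\delta\le\varepsilon/4 .
$$

It follows that $1-\varepsilon/4\le\langle W-f,D-\delta\rangle\le\sqrt\kappa\,\|W-f\|$. Since $\|W\|^2=\|W-f\|^2+\|f\|^2$, (3) yields

$$
NJ\ge(1+\rho)\|W-f\|^2-o(1)\ge(1-\varepsilon/2)\frac{1+\rho}{\kappa}-o(1).
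$$

This proves the theorem. ∎

### A.6 Proof of Theorem 3

Use the subspace (4) with $\rho=1$. The YES case is unchanged, so assume the NO case. For $\mu\in[0,1]$, define

$$
F(x)=\frac{x^2}2-\operatorname{dist}(\mu+x,[0,1])^2,\qquad\Psi=\sup_{s\ge0}\mathbb EF(sg),\qquad\Delta=\kappa+(\mu-\delta)^2+\Psi .
$$

Taking $s=0$ shows that $\Psi\ge0$. We prove that $NJ\ge(1-\varepsilon)2/\Delta$ and then choose $\mu$.

**Gaussian behavior.** We claim that, for any $\varepsilon'>0$ and small enough $\eta$,

$$
\operatorname{av}F(f)\le\Psi+\varepsilon'\qquad\text{for all }f\in S. \tag{6}
$$

Since $(|x|-1)_+^2\ge3x^2/4-3$, we have $F(x)\le3-x^2/4$. Take $\eta^2\le\kappa/12$, write $f=f_c$, and consider $\operatorname{av}_zF(f_c(v,z))$ for each $v$.

This average is at most $0$ if $\kappa|c_v|_2^2\ge12$. It is at most $3$ on marked vertices, which form at most an $\eta$ fraction. Every other vertex has $\kappa|c_v|_2^2<12$ and $|c_v|_\infty<\eta$.

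For these remaining vertices the average is at most $\Psi+\varepsilon'/2$ once $\eta$ is small, uniformly in $L$. Otherwise there would be a sequence of violating coefficient vectors, of arbitrary lengths, with largest coefficient tending to $0$ and variance tending to some $s^2\le12$. By Lindeberg's theorem, or Chebyshev's inequality if $s=0$, the sums in (4) would converge in distribution to $sg$. Because $F$ is continuous and bounded above, the limit superior of the averages would be at most $\mathbb EF(sg)\le\Psi$, a contradiction. Taking also $3\eta\le\varepsilon'/2$ proves (6).

**The objective.** As $\Delta\ge\kappa$, we may assume $NJ\le2/\kappa$. Let $h$ and $f$ be as in Lemma 2, and let $p$ hold the group means of $D$. Averaging within groups does not increase the norm, so

$$
\begin{aligned}
\Delta^2\|W\|^2-2\Delta+\kappa&=\|\Delta W-(D-\delta)\|^2\ \ge\ \|\Delta h-(p-\delta)\|^2\\
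&\ge\|\mu+\Delta f-p\|^2-(\mu-\delta)^2-o(1)\\
&\ge\operatorname{av}\operatorname{dist}(\mu+\Delta f,[0,1])^2-(\mu-\delta)^2-o(1).
\end{aligned}
$$

The second line uses (3) and the fact that $\Delta f-(p-\delta)$ has mean zero. Combining this with (3), and applying (6) to $\Delta f$, gives

$$
\frac{\Delta^2}2NJ\ge2\Delta-\kappa-(\mu-\delta)^2-\operatorname{av}F(\Delta f)-o(1)\ge\Delta-\varepsilon'-o(1).
$$

For small $\varepsilon'$ this is the desired bound.

**Choice of $\mu$.** For $\mu=0$ we have $F(x)=x|x|/2-(x-1)_+^2$. The first term is odd, so $\Psi=0$ and $\Delta=\delta$. Symmetrically, $\mu=1$ gives $\Delta=1-\delta$.

For $\mu=1/2$, the derivative of $\mathbb EF(sg)$ with respect to $s^2$ is $\frac12-2\Pr(g>1/(2s))$, which decreases in $s$. The maximum is therefore at $s=1/(2\tau)$, where $\tau=0.6744\ldots$ is the upper quartile of $g$. Let $\phi$ be the normal density. Using $\mathbb E(g-\tau)_+^2=(1+\tau^2)/4-\tau\phi(\tau)$, we get

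$$
\Delta=\frac18+\frac{\phi(\tau)}{2\tau}=0.3605\ldots<0.361 .
$$

The best of these three choices proves the theorem. ∎

### A.7 Rounding

In the last two subsections the panel is $\rho$-bounded. Let $Z=\{h\in\mathbb R^N:Mh=0,\ \operatorname{av}h=0\}$, and let $\operatorname{clip}x=\min\{1,\max\{0,x\}\}$. Put $r_N=(1+\ln N)/(2N)$.

**Lemma 3.** *Given a rational $p\in[0,1]^N$ with $\operatorname{av}p=\delta$, one can find in polynomial time an assignment $D$ with $K$ treated units that agrees with $p$ on its integer coordinates and satisfies*
$$\frac1N(D-p)^\top M(D-p)\le\rho\operatorname{av}\big(p(1-p)\big)+\rho r_N .$$

*Proof.* Start from $x=p$ and track

$$\Gamma(x)=(x-p)^\top M(x-p)+\rho\sum_ix_i(1-x_i).$$

Suppose that $x$ has $r>0$ fractional coordinates. Its sum is an integer, so $r\ge2$. The entries of the corresponding principal submatrix of $M$ have nonnegative sum. Some fractional pair $i\ne j$ therefore has $M_{ij}\ge-\rho/(r-1)$.

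Add $t$ to $x_i$ and subtract it from $x_j$. The values of $t$ that keep $x$ in the cube form an interval of length at most one, with $0$ in its interior. The function $\Gamma$ is quadratic in $t$, with leading coefficient

$$M_{ii}+M_{jj}-2M_{ij}-2\rho\le2\rho/(r-1).$$

The mean-zero distribution on the two endpoints has variance at most $1/4$. So one endpoint raises $\Gamma$ by at most $\rho/(2(r-1))$. Move there, which reduces $r$, and repeat. The total increase is at most $\rho(1+\ln N)/2$. ∎

To obtain (2), take a vertex $p$ of the nonempty polytope $\{p\in[0,1]^N:p-\delta\in Z\}$. Since $Z$ has codimension at most $T+1$, at most $T+1$ coordinates of $p$ are fractional. Apply Lemma 3 and use $W=(D-\delta)/\kappa$.

**Lemma 4.** *Let $h\in Z$ and $\mu\in[0,1]$ be rational, and suppose that $p=\operatorname{clip}(\mu+h)$ has average $\delta$. Put*
$$e=\mu+h-p,\qquad Q=\kappa+\gamma\|h\|^2-\operatorname{Var}e .$$
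*If $Q>r_N$, one can find in polynomial time a two-way design with $NJ\le(1+\rho)/(Q-r_N)$.*

*Proof.* Take $D$ from Lemma 3 and set

$$U=h+D-p=D+e-\mu,\qquad a=\langle U,D\rangle .$$

Then $\operatorname{av}U=0$. If $D_i=1$, then $p_i>0$, so $e_i\ge0$ and $U_i\ge0$. If $D_i=0$, then $p_i<1$, so $e_i\le0$ and $U_i\le0$. Thus $W=U/a$ defines a two-way design whenever $a>0$.

Wherever $D_i\ne p_i$ we have $h_i=p_i-\mu$. Hence $\langle h,D-p\rangle=\langle p,D-p\rangle$, which gives

$$\|U\|^2=\|h\|^2+\operatorname{av}\big(p(1-p)\big).$$

Also $U-(D-\delta)=e-\operatorname{av}e$, which gives $\|U\|^2=2a-\kappa+\operatorname{Var}e$. Since $Mh=0$, Lemma 3 yields

$$
\|U\|^2+\frac1NU^\top MU\le(1+\rho)\|U\|^2-\rho\|h\|^2+\rho r_N\le(1+\rho)\big(2a-(Q-r_N)\big).
$$

The left side is nonnegative, so $a>0$. Divide by $a^2$ and use $(2a-x)/a^2\le1/x$ for $x>0$. ∎

### A.8 Proof of Theorem 4

**The relaxation.** Find $y\in Z$ and a positive semidefinite matrix $\Sigma$ with range in $Z$ such that

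$$
0\le\delta+y_i\le1,\qquad\Sigma_{ii}=\kappa+(1-2\delta)y_i\qquad\text{for all }i .
$$

This semidefinite program is feasible, because a perfect assignment $D$ gives $y=D-\delta$ and $\Sigma=yy^\top$. The diagonal entries $b_i=\Sigma_{ii}$ satisfy

$$
0<b_i<1,\qquad\operatorname{av}b=\kappa,\qquad\operatorname{av}b^2=\kappa^2+(1-2\delta)^2\|y\|^2 .
$$

Lemma 4 applies to $h=y$ and $\mu=\delta$, with $Q=\kappa+\gamma\|y\|^2$. This suffices when $y$ is large. Otherwise we use a Gaussian vector $G\sim\mathcal N(0,\Sigma)$, which lies in $Z$.

**Part (a).** We need $Q\ge\kappa+\gamma^2\kappa^2/4$. We may assume $\|y\|^2<\gamma\kappa^2/4$, so that $\operatorname{av}b^2\le5\kappa^2/4$. Put

$$
h=\sqrt{8\gamma\kappa/15}\;G,\qquad\Phi=\gamma\|h\|^2-\frac{\operatorname{av}h^4}{4\kappa^2}.
$$

The second and fourth Gaussian moments give $\mathbb E\Phi\ge4\gamma^2\kappa^2/15$. Since $\operatorname{av}h^4\ge\|h\|^4$, we always have $\Phi\le\gamma^2\kappa^2$. Hence $\Phi\ge\gamma^2\kappa^2/4$ with probability at least $1/45$.

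On this event $\|h\|\le2\kappa$, so $\operatorname{av}h_+=\operatorname{av}h_-\le\kappa\le\min\{\delta,1-\delta\}$. Therefore

$$\operatorname{av}\operatorname{clip}h\le\delta\le\operatorname{av}\operatorname{clip}(1+h),$$

and some $\mu\in[0,1]$ gives $p=\operatorname{clip}(\mu+h)$ average $\delta$.

For any $p'\in[0,1]^N$ with average $\delta$, we have $\operatorname{Var}(h-p')=\|\mu+h-p'\|^2-(\mu-\delta)^2$. This is minimized at $p'=p$, where it equals $\operatorname{Var}e$. Let $h'$ be $h$ truncated to $[-\kappa/2,\kappa/2]$, and compare with $p'=\delta+h'-\operatorname{av}h'$. Then

$$
\operatorname{Var}e\le\|h-h'\|^2=\operatorname{av}(|h|-\kappa/2)_+^2\le\frac{\operatorname{av}h^4}{4\kappa^2}.
$$

So $Q\ge\kappa+\Phi$, as required.

**Part (b).** Now $\gamma=1/2$. Let $\omega=e^{-1/(50\delta)}\le e^{-2}$. We need $Q\ge\delta(1-\omega)$. If $\|y\|^2\ge2\delta^2$, then $h=y$ gives $Q\ge\delta$. Otherwise $\operatorname{av}b^2\le3\kappa^2$, and Hölder's inequality gives

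$$\operatorname{av}\sqrt b\ge(\operatorname{av}b)^{3/2}(\operatorname{av}b^2)^{-1/2}\ge\sqrt{\kappa/3}.$$

Put $X=5\sqrt\delta\,G$, and let $R_k=\operatorname{av}(|X|-1)_+^k$ for $k=1,2$. The normal density satisfies $\phi(u+x)\le e^{-u^2/2}\phi(x)$ for $u,x\ge0$. Consequently, for $u\ge1$ and $k=1,2$,

$$
\mathbb E(|G_i|-u)_+^k\le b_i^{k/2}e^{-u^2/(2b_i)}\le b_ie^{-u^2/2}.
$$

For $k=1$, the last step uses $1/b_i\le e^{1/b_i-1}$. With $u=1/(5\sqrt\delta)$ and $\delta\le1/100$ we obtain

$$
\mathbb E\,\frac{\operatorname{av}|X|}2\ge5\sqrt{\frac{\delta\kappa}{6\pi}}\ge1.145\,\delta,\qquad
\mathbb ER_1\le5\sqrt\delta\,\kappa\omega\le0.07\,\delta,\qquad
\frac{\mathbb ER_2}{4\omega}\le\frac{25\delta\kappa}4\le0.0625\,\delta .
$$

The variable

$$\Phi=\frac{\operatorname{av}|X|}2-R_1-\frac{R_2}{4\omega}-\delta$$

therefore has mean at least $\delta/100$. Also $\mathbb E\Phi_+^2\le\mathbb E\|X\|^2/4\le7\delta^2$. By Cauchy–Schwarz, $\Phi>0$ with probability at least $1/70000$.

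Take a sample with $\Phi>0$. Replacing $X$ by $-X$ leaves $\Phi$ unchanged, so we may assume $\operatorname{av}(X|X|)\ge0$. Since $X$ has mean zero,

$$\operatorname{av}\operatorname{clip}X\ge\frac{\operatorname{av}|X|}2-R_1\ge\delta+\frac{R_2}{4\omega}.$$

By continuity there is $t\ge1$ with $\operatorname{av}\operatorname{clip}(X/t)=\delta$. As $\operatorname{clip}(X/t)\ge(\operatorname{clip}X)/t$, we have $t\ge1+R_2/(4\omega\delta)$. Hence $t^2\ge R_2/(\omega\delta)$.

Apply Lemma 4 with $h=X/t$ and $\mu=0$. Here $e=(h-1)_+-h_-$ has mean $-\delta$, so

$$
Q=\kappa+\delta^2+\tfrac12\operatorname{av}(h|h|)-\operatorname{av}(h-1)_+^2\ge\delta-\frac{R_2}{t^2}\ge\delta(1-\omega).
$$

**Running time.** In both parts the successful event can be checked and has constant probability. So $O(N)$ samples reduce the total failure probability to $2^{-N}$. When both parts apply, return the better design.

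To work with finite precision, express $y$ and $\Sigma$ in a rational basis of $Z$. The ellipsoid method then meets the diagonal equalities to within $2^{-N}$ and the other constraints exactly. Sample the scaled Gaussian vectors in the same basis to polynomially many bits, so that they lie exactly in $Z$. These errors change the moments above by $o(1)$, and both probability estimates remain bounded away from zero. Finally, $\mu$ and $1/t$ solve piecewise linear equations and can be computed exactly. ∎
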